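# On the Exact Limits of Inferring Causation from Association in Models with a Joint Density

Claude

*Autonomous unpublished manuscript*

Robins and Wasserman (1999) argued that, once unmeasured common causes are nearly certain to exist, observational data cannot settle whether $X$ causes a later variable $Y$. Their most general argument is set in a nonparametric model in which $X$, $Y$ and the confounders have a joint density. It rests on a familiar premise: any association that a causal effect can produce, confounding can produce too. We show that in this model the premise is false, and we determine exactly when it holds. We assume the time order, the joint density and the absence of selection bias, and nothing else about the confounders. For every observed law we find the smallest fraction of the population in which $X$ must affect $Y$, together with a complete system of observable inequalities that certify it. The fraction is zero for every continuous density. For normal sequences it is zero if the canonical correlations are summable, and one otherwise.

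We then return to the Bayes factor. Suppose that the effect, if there is one, has a component of arbitrarily small weight drawn from a conditional Pólya tree with the customary parameters, independently of the rest of the model. Then the Bayes factor is consistent for every prior on the confounders, even if infinitely many are present with probability one. If confounding grows with the sample size $n$, and the weight is at least a small negative power of $n$, there is a sharp threshold that does not involve the number of confounders. It lies where the weight equals the fraction of the population in which confounders nearly determine $X$ or $Y$. These results rely on fine structure in the causal mechanism. For smooth densities in finitely many dimensions, the warning of Robins and Wasserman stands.

## 1. Introduction

Spirtes, Glymour, and Scheines (1993) and Pearl and Verma (1991) infer causal structure from conditional independences. Robins and Wasserman (1999) objected that confounders are too numerous for exact independences to be credible. Glymour, Spirtes, and Richardson (1999) replied, and Robins et al. (2003) gave a frequentist form of the objection.

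Later authors have reached causal conclusions in confounded systems by restricting the model. Hoyer et al. (2008) assume linear equations with nonnormal errors. Closest to us in aim are Kocaoglu et al. (2020), who bound the entropy or the number of states of the confounder, and Mazaheri et al. (2026), who bound the number of latent classes. Some restriction is needed, since the confounder $U=(X,Y)$ explains any association (Suppes and Zanotti 1981). The existence of a joint density is a much weaker restriction, and one which Robins and Wasserman already impose. We ask what follows from it.

We draw on several older ideas. Wyner (1975) asked how much information a variable must carry in order to make two others independent, and Li and El Gamal (2017) constructed such variables by dyadic decomposition. Sets of positive area containing no nontrivial measurable rectangle are classical; see Erdős and Oxtoby (1955). The treatment of countable unions of rectangles as open sets is due to Erdos, Katavolos, and Shulman (1998) and Vershik, Zatitskiy, and Petrov (2014). The latter authors note that kernels of trace class operators are "virtually continuous" in this sense, while typical measurable functions are not. Our inequalities resemble those of Bell (1964), and our bound is analogous to the nonlocal fraction of Elitzur, Popescu, and Rohrlich (1992). Unlike those results, ours involve no experimentally chosen settings.

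Section 3 derives the sharp bound, and section 4 computes it for normal laws. Sections 5 and 6 treat Bayes factors and finite samples. Section 7 shows how a third variable can identify an entire interventional distribution. Sections 8 and 9 discuss the assumptions, and section 10 proves two lemmas.

## 2. A Nonparametric Causal Model

Let $X$ and $Y$ take values in standard Borel spaces carrying probability measures $\mu$ and $\nu$. Integrals with no stated measure are with respect to $\mu\times\nu$, and relations between functions hold almost everywhere. The variable $X$ precedes $Y$, and we observe independent draws of $(X,Y)$ from the population. All unmeasured confounders are collected in one variable $U$, with values in an arbitrary probability space.

A *model* consists of a law $P_U$ and two jointly measurable conditional densities, $a(x\mid u)$ with respect to $\mu$ and $b(y\mid x,u)$ with respect to $\nu$. The density $b$ also describes the response of $Y$ when $X$ is set to $x$. The observed density is

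$$f(x,y)=\int a(x\mid u)\,b(y\mid x,u)\,dP_U(u).$$

The linear model of Robins and Wasserman has this form whenever its two error variances are positive, however many confounders it contains.

Let $\underline b(y\mid u)=\operatorname{ess\,inf}_x b(y\mid x,u)$. This function is jointly measurable, being the limit of $-t^{-1}\log\int e^{-tb}\,d\mu$ as $t\to\infty$. We measure the causal effect by

$$\theta=1-\iint \underline b\;d\nu\,dP_U .$$

Thus $1-\theta$ is the largest probability with which $Y$ can be generated without consulting $X$. We call $\theta$ the *fraction affected*. It vanishes exactly when $b$ does not depend on $x$, that is, when there is no arrow from $X$ to $Y$.

We shall also use

$$\tau(M)=P\{a(X\mid U)>M\ \text{ or }\ b(Y\mid X,U)>M\}.$$

For large $M$, this is the fraction of the population in which $X$ or $Y$ is nearly determined by its causes. In every model $\tau(M)\to0$ as $M\to\infty$.

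## 3. Analysis Using Rectangles

A *rectangle* is a product $A\times A'$ of arbitrary measurable sets. A *step function* is a finite linear combination of indicators of rectangles.

Let $F\ge0$ be integrable. The step functions $h$ with $0\le h\le F$ are closed under maxima. Hence there is an increasing sequence $h_j$ of them whose integrals approach the supremum over all such $h$. Write $F_*=\lim h_j$. Then $F_*\le F$, and every step function below $F$ is below $F_*$. For a density $f$, put

$$\Delta(f)=1-\int f_* .$$

Let $\|v\|_\square=\sup_R|\int_R v|$, with the supremum over rectangles, be the cut norm of Frieze and Kannan (1999). For $\delta>0$, put

$$D_\delta(f)=\sup\Big\{1-\int fw:\ w\ge0 \text{ bounded},\ \|w-1\|_\square\le\delta\Big\}.$$

The functions $w$ look nearly constant to every rectangle, and $\int fw$ is the observable mean of $w(X,Y)$. We compare $\theta$, $\Delta$ and $D_\delta$ in three steps.

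**Some model has $\theta\le\Delta(f)$.** The increments of the sequence $h_j$ are nonnegative step functions. Therefore $f_*=\sum_{u\ge1}c_u1_{A_u\times A'_u}$ with $c_u\ge0$. Give $U=u$ probability $c_u\mu(A_u)\nu(A_u')$. Given $U=u$, draw $X$ from $\mu$ conditioned on $A_u$, and draw $Y$ from $\nu$ conditioned on $A_u'$, whatever the value of $X$. With the remaining probability $\Delta(f)$, set $U=0$ and use the marginal and conditional densities of $(f-f_*)/\Delta(f)$. This model has observed density $f$ and $\theta\le\Delta(f)$.

**Every model has $\theta\ge\lim_{\delta\to0}D_\delta(f)$.** Fix $M$, and let $a_M=a1\{a\le M\}$ and $b_M=\underline b\,1\{\underline b\le M\}$. The function $f_M=\int a_Mb_M\,dP_U$ lies below $f$. Since $\underline b\le b$, its integral is at least $1-\theta-\tau(M)$. For fixed $u$, the product $a_Mb_M$ is the integral over $(s,t)\in[0,M]^2$ of the indicator of the rectangle $\{a_M>s\}\times\{b_M>t\}$. Hence, for bounded $w\ge0$,

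$$\int fw\ \ge\ \int f_M+\int f_M(w-1)\ \ge\ 1-\theta-\tau(M)-M^2\|w-1\|_\square .$$

It follows that

$$\theta\ \ge\ D_\delta(f)-\tau(M)-M^2\delta. \tag{1}$$

Now let $\delta\to0$ and then $M\to\infty$.

**For every $\delta$, $D_\delta(f)\ge\Delta(f)$.** Let $\mathcal K$ be the closed convex hull in $L^2$ of the functions $\pm1_R$, with $R$ a rectangle. It is weakly compact, and $\|v\|_\square=\max_{h\in\mathcal K}\int hv$ for $v\in L^2$. Every bounded $w\ge0$ satisfies

$$\max_{h\in\delta^{-1}\mathcal K}\Big\{\int fw+\int h(1-w)\Big\}=\int fw+\delta^{-1}\|w-1\|_\square\ \ge\ 1-D_\delta(f).$$

Indeed, the inequality holds by definition if $\|w-1\|_\square\le\delta$, and otherwise the middle expression exceeds one.

The expression in braces is affine and continuous in each argument, with the weak topology for $h$ and the supremum norm for $w$. For such a function on a product of two convex sets, one of them compact, the supremum and infimum may be exchanged (Sion 1958). So some $h\in\delta^{-1}\mathcal K$ satisfies

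$$\int h+\int(f-h)w\ \ge\ 1-D_\delta(f)\qquad\text{for all bounded } w\ge0 .$$

Taking large multiples of $1\{h>f\}$ for $w$ shows that $h\le f$. Taking $w=0$ shows that $\int h\ge1-D_\delta(f)$.

It remains to show that $h\le f_*$. Each $1_R$ is the kernel of a rank one operator with trace norm at most one. The trace norm is convex, and is lower semicontinuous under $L^2$ convergence of kernels. Thus $h$ has a singular value expansion $\sum_i s_i\,p_i(x)p_i'(y)$, with $(p_i)$ and $(p_i')$ orthonormal and $\sum s_i\le1/\delta$. The sequences $\phi(x)=(\sqrt{s_i}\,p_i(x))_i$ and $\psi(y)=(\sqrt{s_i}\,p'_i(y))_i$ lie in $\ell^2$ almost everywhere, and $h(x,y)=\langle\phi(x),\psi(y)\rangle$.

For $t>0$, the set on which the inner product exceeds $t$ is open in the separable space $\ell^2\times\ell^2$. It is therefore a countable union of products of balls. So $\{h>t\}$ is, up to a null set, a countable union of rectangles $R$. Each has $t1_R\le f$, and hence $t1_R\le f_*$. Letting $t$ run over the positive rationals gives $h\le f_*$. Thus $\int f_*\ge1-D_\delta(f)$, as claimed.

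Together, the three steps prove our main result.

**THEOREM 1.** *For every density $f$, the minimum of $\theta$ over all models with observed density $f$ is attained, and equals*

$$\Delta(f)=1-\int f_*=\lim_{\delta\to0}D_\delta(f).$$

*In particular, confounding alone can produce $f$ if and only if $\Delta(f)=0$. In that case a countably valued confounder suffices.*

By normalizing, we obtain a consequence that will be used repeatedly:

$$F_*=F\quad\text{whenever } F \text{ is an integrable mixture of products of nonnegative functions of } x \text{ and of } y. \tag{2}$$

*Remark:* A continuous density is the supremum of countably many step functions, so it has $\Delta=0$. For the opposite extreme, let $X$ be uniform on the circle and let $Y=X+W$, where $W$ is independent of $X$ and uniform on a closed nowhere dense set of positive length. Suppose $f>0$ on $A\times A'$. The continuous function $t\mapsto\mu(A\cap(A'-t))$ then vanishes on a dense open set, and hence everywhere. Its integral is $\mu(A)\mu(A')$. So $f_*=0$ and $\Delta=1$.

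*Remark:* Robins and Wasserman assume, in their section 6, that the priors for $f$ under the graphs with an arrow and under the confounded graphs without one are mutually absolutely continuous. By theorem 1, this is possible only if all those priors are concentrated on $\{\Delta=0\}$. Their assumption therefore restricts the observed law itself.

### 3.1 A Device for Computing the Bound

Let $\mathcal A_m$ and $\mathcal A'_m$ be increasing sequences of $\sigma$-fields generating those of the two spaces. Call a sequence $g_m\ge0$ a *probe* if each $g_m$ integrates to one in either variable separately, and

$$\int_{A\times A'}g_m=\mu(A)\nu(A')\qquad\text{for } A\in\mathcal A_m,\ A'\in\mathcal A_m'.$$

Arbitrary sets $A$ and $A'$ can be approximated in measure by sets $A_m\in\mathcal A_m$ and $A_m'\in\mathcal A_m'$. Since $g_m$ has marginals $\mu$ and $\nu$,

$$\Big|\int_{A\times A'}g_m-\mu(A)\nu(A')\Big|\le2\mu(A\triangle A_m)+2\nu(A'\triangle A_m')\to0 .$$

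Hence

$$\int hg_m\to\int h\ \text{ for every step function } h,\qquad\text{and so}\qquad \int f_*\le\liminf_m\int fg_m. \tag{3}$$

## 4. The Normal Model Revisited

Let $X=(X_i)$ and $Y=(Y_i)$ be infinite sequences whose pairs $(X_i,Y_i)$ are independent and standard bivariate normal, with correlations $\rho_i\in[0,1)$. These are the canonical correlations. Take $\mu$ and $\nu$ to be the marginal laws.

Write $f_\rho$ for the density of one pair relative to independence. Mehler's expansion in Hermite polynomials gives $\int f_\rho f_t=1/(1-\rho t)$. If $\sum\rho_i^2<\infty$, the partial products of $\prod f_{\rho_i}(x_i,y_i)$ form an $L^2$-bounded martingale, and its limit is the joint density $f$.

Suppose that $\sum\rho_i<\infty$. Set

$$X_i=\sqrt{\rho_i}\,U_i+\sqrt{1-\rho_i}\,V_i,\qquad Y_i=\sqrt{\rho_i}\,U_i+\sqrt{1-\rho_i}\,V_i',$$

with $U_i,V_i,V_i'$ independent and standard normal. The correlations of $X$ with $U$, and of $Y$ with $U$, are square summable. So the conditional densities exist, and this is a model with $\theta=0$.

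Suppose instead that $\sum\rho_i=\infty$. The functions $g_m=\prod_{m<i\le N}f_{-1/2}(x_i,y_i)$ form a probe for any choice of $N=N(m)$. Moreover

$$\int fg_m=\prod_{m<i\le N}(1+\rho_i/2)^{-1},$$

which tends to zero if $N(m)$ grows fast enough. By (3), $f_*=0$. This proves the following dichotomy.

**THEOREM 2.** *For normal sequences as above with $\sum\rho_i^2<\infty$, we have $\Delta=0$ if $\sum\rho_i<\infty$, and $\Delta=1$ if $\sum\rho_i=\infty$.*

*Remark:* Let $X$ be a Brownian path on $[0,1]$, and let $dY_t=\beta X_t\,dt+dW_t$, with $Y_0=0$ and $W$ an independent Brownian motion. Expanding $X$ and $dY$ in the basis $\sqrt2\sin\omega_it$, where $\omega_i=(i-\frac12)\pi$, gives $\rho_i=|\beta|/(\beta^2+\omega_i^2)^{1/2}$. So $\Delta=1$ for every $\beta\neq0$. This linear association can be arbitrarily weak, yet no confounder in our model, normal or otherwise, can account for it.

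*Remark:* For normal vectors, Wyner's common information is $\frac12\sum\log\{(1+\rho_i)/(1-\rho_i)\}$ (Satpathy and Cuff 2015). That formula excludes explanations of finite information when $\sum\rho_i=\infty$. Theorem 2 needs no bound on information, and also excludes explanations of any positive part of the population.

## 5. A Bayesian Analysis

From now on $X$ and $Y$ lie in $[0,1)$, with Lebesgue measure. A *level $\ell$* interval or square is a dyadic one of side $2^{-\ell}$. A level $\ell$ function is constant on level $\ell$ squares. Let $r_\ell(t)$ be $1$ or $-1$ according as the $\ell$th binary digit of $t$ is $0$ or $1$.

Fix $1\le\alpha_1\le\alpha_2\le\cdots$ with $\sum1/\alpha_\ell<\infty$. To each level $\ell-1$ square attach two variables $\eta^+$ and $\eta^-$, each distributed as $2\,\mathrm{Beta}(\alpha_\ell,\alpha_\ell)-1$. All these variables are independent. On that square, let $\eta_\ell(x,y)$ equal $\eta^\pm$ when $r_\ell(x)=\pm1$. Define

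$$q_N(y\mid x)=\prod_{\ell\le N}\{1+\eta_\ell(x,y)\,r_\ell(y)\},\qquad q=\lim_N q_N .$$

At each point, $q_N$ is a martingale with second moment at most

$$K=\prod_\ell\{1+(2\alpha_\ell+1)^{-1}\}<\infty .$$

So $q$ is almost surely a conditional density. It is positive almost everywhere, because $\sum\eta_\ell r_\ell$ and $\sum\eta_\ell^2$ converge. For each $x$, $q(\cdot\mid x)$ is a classical Pólya tree (Kraft 1964; Ferguson 1974; Lavine 1992). The customary choice of parameters is $\alpha_\ell=\ell^2$.

We compare two hypotheses, each with prior probability $1/2$. Under $H_0$ there is no arrow, and $(P_U,a,b)$ has an arbitrary prior. Under $H_1$,

$$b(y\mid x,u)=\{1-e(u)\}\,b_0(y\mid x,u)+e(u)\,q(y\mid x), \tag{4}$$

where $b_0$ is a conditional density, $0\le e\le1$, and the *weight* $\varepsilon=\int e\,dP_U$ is positive. The quadruple $(P_U,a,b_0,e)$ has an arbitrary prior, and $q$ is independent of it. We require only that $f$ be a Borel random element of $L^1$. Both priors may give probability zero to the absence of confounding. Let $B_n$ be the Bayes factor in favor of $H_0$ after $n$ observations.

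Under $H_1$ we have $f=F+Gq$, where

$$F=\int(1-e)\,a\,b_0\,dP_U,\qquad G(x)=\int e\,a\,dP_U,\qquad \int F=1-\varepsilon,\qquad\int G=\varepsilon .$$

Section 10 proves the following.

**LEMMA 1.** *(a) Suppose $\sum\alpha_\ell^{-1/2}=\infty$. For any fixed nonnegative integrable functions $F$ and $G$ of $(x,y)$, almost surely $(F+Gq)_*=F_*$.*

*(b) Suppose $\sum\alpha_\ell^{-1/2}<\infty$. Then almost surely $q_N\to q$ uniformly.*

In case (a), $\Delta(f)\ge\varepsilon>0$ almost surely under $H_1$, whereas $\Delta(f)=0$ under $H_0$ by theorem 1. Each $D_\delta$ is lower semicontinuous on $L^1$, so $\Delta$ is Borel. The infinite data sequence determines $f$, through the limiting frequencies of dyadic squares, and hence determines which hypothesis holds. As in Doob (1949), martingale convergence then shows that the posterior probability of the true hypothesis tends to one.

Now suppose that $b_0$ is continuous in $x$ for each $(y,u)$. This includes the case in which it does not depend on $x$. The infimum of $b_0$ over the level $\ell$ interval containing $x$ increases to $b_0$. Taking increments gives

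$$b_0(y\mid x,u)=\sum_I1_I(x)\,d_I(y,u),\qquad d_I\ge0, \tag{5}$$

where $I$ runs over dyadic intervals. So $F$ is a mixture of products, and $F_*=F$ by (2). In case (a) it follows that $\Delta(f)=\varepsilon$.

In case (b), the step functions $\max_{j\le N}(q_j-\|q-q_j\|_\infty)_+$ increase to $q$. Thus $Gq$ is also a mixture of products. This explicit representation of $f$ is a model with no arrow, and its distribution is a prior for $H_0$ under which the data have the same law as under $H_1$. We have proved the following.

**THEOREM 3.** *Let $H_0$ and $H_1$ be as above.*

*(i) If $\sum\alpha_\ell^{-1/2}=\infty$, then for every choice of the two priors, $B_n\to\infty$ almost surely under $H_0$ and $B_n\to0$ almost surely under $H_1$. Under $H_1$, almost surely $\Delta(f)\ge\varepsilon$, with equality if $b_0$ is continuous in $x$.*

*(ii) If $\sum\alpha_\ell^{-1/2}<\infty$ and $b_0$ is continuous in $x$, then there is a prior for $H_0$ such that $B_n=1$ almost surely for every $n$.*

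The customary choice $\alpha_\ell=\ell^2$ falls under (i).

## 6. Asymptotics with Growing Confounding

The central point of Robins and Wasserman is that an asymptotic analysis should allow confounding to grow with $n$. We now allow this, beginning with a bound that needs no prior.

Let $N=\lfloor\frac15\log_2n\rfloor$. Define

$$\hat D_{n,\delta}=\max_w\Big\{1-\frac1n\sum_{i=1}^nw(X_i,Y_i)\Big\},$$

where $(X_i,Y_i)$ now denotes the $i$th observation. The maximum is over level $N$ functions with $0\le w\le2^N$ and $\|w-1\|_\square\le\delta$. This is a finite linear program.

The expected $\ell^1$ error of the $4^N$ cell frequencies is at most $2^Nn^{-1/2}$. So the largest sampling error in the mean of any such $w$ has expectation at most $4^Nn^{-1/2}\le n^{-1/10}$. By Markov's inequality, it is at most $n^{-1/20}$ with probability at least $1-n^{-1/20}$. On that event, $\hat D_{n,\delta}\le D_\delta(f)+n^{-1/20}$.

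Conversely, let $w\ge0$ be bounded with $\|w-1\|_\square\le\delta$. Averaging $w$ over level $N$ squares increases neither its supremum nor its cut distance from $1$. It changes $\int fw$ by an amount that tends to zero. So $\hat D_{n,\delta}\to D_\delta(f)$ in probability for fixed $\delta$. Combining these facts with (1) and theorem 1 gives the next result.

**THEOREM 4.** *In every model on the unit square, with probability at least $1-n^{-1/20}$,*

$$\theta\ \ge\ \hat D_{n,\delta}-\tau(M)-M^2\delta-n^{-1/20}\qquad\text{for all } M,\delta>0 .$$

*For every $f$, the limit in probability of $\hat D_{n,\delta}$ as $n\to\infty$ decreases to the sharp bound $\Delta(f)$ as $\delta\to0$.*

### 6.1 The Threshold

Take $\alpha_\ell=\ell^2$, and let both priors of section 5 depend on $n$. We need a quantitative form of lemma 1, also proved in section 10. Put

$$\pi_{m,N}=\prod_{m<\ell\le N}\Big(1-\frac1{6\sqrt{\alpha_\ell}}\Big).$$

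**LEMMA 2.** *Let $(\alpha_\ell)$ be any sequence allowed in section 5. Fix nonnegative $F(x,y)$ and $G(x)$ with $\int F=1-\varepsilon$ and $\int G=\varepsilon$, and let $f=F+Gq$. For any $m<N$ and $L>0$, there is a random level $N$ function $w$, with $0\le w\le2^N$, such that*

$$E\|w-1\|_\square\le3(N-m)2^{-m/2}+1/L,$$

$$P\Big\{1-\int fw<(1-\pi_{m,N})\varepsilon-t\Big\}\le KL\,4^{-m}/t^2\qquad\text{for all } t>0.$$

*The term $1/L$ may be omitted if $F+G\le L$.*

Fix $\lambda\in(0,1)$. Choose $\gamma\in(0,1)$ with $\gamma^{1/6}<(1-\lambda)/4$, and set

$$m=\lfloor\gamma N\rfloor,\qquad\delta=2^{-m/4},\qquad c=\gamma/100 .$$

Then $\delta=O(n^{-5c})$. For large $n$ we also have

$$\pi_{m,N}\le\{(m+1)/(N+1)\}^{1/6}<(1-\lambda)/4 .$$

Let $\varepsilon_n\ge n^{-c}$. Suppose that $\tau(n^c)\le\lambda\varepsilon_n$ under $H_0$. Theorem 4, with $\theta=0$ and $M=n^c$, gives

$$\hat D_{n,\delta}\le\lambda\varepsilon_n+o(\varepsilon_n)$$

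with probability tending to one.

Suppose that $\varepsilon\ge\varepsilon_n$ under $H_1$. Apply lemma 2 with $L=2^m$ and $t=\delta$. Except with probability $4N2^{-m/4}+K2^{-m/2}$, its function $w$ is eligible in the definition of $\hat D_{n,\delta}$ and has $1-\int fw\ge(1-\pi_{m,N})\varepsilon-\delta$. Hence

$$\hat D_{n,\delta}\ge\tfrac14(3+\lambda)\varepsilon_n-o(\varepsilon_n)$$

with probability tending to one.

The test that rejects $H_0$ when $\hat D_{n,\delta}>\frac12(1+\lambda)\varepsilon_n$ therefore has both error probabilities tending to zero, uniformly over the priors. For any $t>0$,

$$P(B_n>t\mid H_1)\le P(\text{accept}\mid H_1)+t^{-1}P(\text{reject}\mid H_0),$$

and the symmetric inequality holds for $1/B_n$. So the Bayes factor is consistent.

The restriction $\lambda<1$ cannot be removed. Under $H_1$, fix any $P_U$ and any densities $a(x\mid u)\le2$ and $b_0(y\mid u)\le2$, and let $e\equiv\varepsilon_n$. Put $N'=\lceil3\log_2n\rceil$. Under $H_0$, draw the same tree and enlarge the confounder to $(U,J)$, as follows.

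- With probability $1-\varepsilon_n$, set $J=0$, and draw $X$ and $Y$ from $a$ and $b_0$.
- Otherwise, let $J$ be a level $N'$ interval, chosen with probability $\int_Ja(x\mid U)\,dx$. Draw $X$ from $a$ conditioned on $J$. Draw $Y$ from the common value of $q_{N'}(\cdot\mid x)$ for $x\in J$.

This model has no arrow, has $\tau(2)\le\varepsilon_n$, and has observed density $F+Gq_{N'}$.

Under either hypothesis, the $X_i$ lie in distinct level $N'$ intervals except with probability at most $n^22^{-N'}\le1/n$. At such sample points, given the first $N'$ levels of the tree, the variables $q(Y_i\mid X_i)$ are independent with means $q_{N'}(Y_i\mid X_i)$. The two marginal likelihoods are then equal. This establishes the threshold.

**THEOREM 5.** *Let $\alpha_\ell=\ell^2$, and let the priors for $H_0$ and $H_1$ depend on $n$.*

*(i) For each $\lambda\in(0,1)$ there is a $c>0$ with the following property. Suppose that $\varepsilon\ge\varepsilon_n\ge n^{-c}$ almost surely under $H_1$, and that $\tau(n^c)\le\lambda\varepsilon_n$ almost surely under $H_0$. Then $B_n\to\infty$ under $H_0$ and $B_n\to0$ under $H_1$, in probability.*

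*(ii) For every sequence $\varepsilon_n\in(0,1]$ there are priors, with $\varepsilon=\varepsilon_n$ under $H_1$ and $\tau(2)\le\varepsilon_n$ under $H_0$, such that $B_n=1$ with probability at least $1-1/n$.*

*Remark:* Under $H_0$, let $\mathcal I=E\log a(X\mid U)+E\log b(Y\mid U)$. With uniform marginals, this is the sum of the mutual informations $I(X;U)+I(Y;U)$. The function $t\log t-t+1$ is nonnegative, and is at least $t(\log M-1)$ when $t>M$. Hence $\tau(M)\le\mathcal I/(\log M-1)$ whenever $\log M>1$. The condition on $\tau$ in (i) thus holds if $\mathcal I=o(\varepsilon_n\log n)$, however many confounders share this information.

## 7. An Example with Three Variables

Robins and Wasserman also consider time ordered variables $X,Y,Z$, and ask about the effect of $Y$ on $Z$. Let $U$ affect all three, so that $X$ is not a valid instrument. Let $Y$ follow (4), with $\sum\alpha_\ell^{-1/2}=\infty$ and $b_0$ continuous in $x$. Suppose there is no arrow from $X$ to $Z$.

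The mechanism of $Z$ is an arbitrary probability kernel $k(C\mid y,u)$, and $q$ is independent of it and of the rest of the model. This kernel needs neither a density nor any fine structure. Our target is

$$\Psi(C\mid y)=\varepsilon^{-1}\int k(C\mid y,u)\,e(u)\,dP_U(u).$$

If $e$ is constant, this is the distribution of $Z$ in the whole population when $Y$ is set to $y$. Otherwise it is that distribution in the population weighted by $e$.

For an event $C$, the function $f^C(x,y)=f(x,y)P(Z\in C\mid X=x,Y=y)$ is observable. It equals $F^C+G^Cq$, where

$$F^C=\int(1-e)\,a\,b_0\,k(C\mid y,u)\,dP_U,\qquad G^C=\int e\,a\,k(C\mid y,u)\,dP_U .$$

By (5), $F^C$ is a mixture of products. So (2) and lemma 1 give, almost surely,

$$f^C-(f^C)_*=G^Cq,\qquad f-f_*=Gq .$$

The second identity recovers $G(x)=\int(f-f_*)\,dy$ and $\varepsilon=\Delta(f)$. Since $q>0$ and $\int G^C\,dx=\varepsilon\Psi(C\mid y)$, we obtain an identification formula.

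**THEOREM 6.** *Under the assumptions of this section, for each $C$, almost surely in $q$ and for almost every $y$,*

$$\Psi(C\mid y)=\frac1{\Delta(f)}\int\frac{f^C-(f^C)_*}{f-f_*}(x,y)\;G(x)\,dx ,$$

*where the integrand is zero when $G(x)=0$. The right side depends only on the observed law.*

*Remark:* The weighting by $e$ parallels the local effects of Imbens and Angrist (1994). The logic resembles that of regression discontinuity designs (Lee 2008), except that the analyst is not told where the useful variation lies.

*Remark:* With any finite number of time ordered variables, suppose that all mechanisms have densities, and that each arrow between measured variables contributes its own independent tree, with positive weight and $\sum\alpha_\ell^{-1/2}=\infty$. Then almost surely two variables are joined by an arrow exactly when their bivariate density has $\Delta>0$. If the arrow is present, apply lemma 1 conditionally on the rest of the model. If it is absent, add the other predecessors of the later variable to $U$ and apply theorem 1.

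## 8. Sensitivity to the Assumptions

The density assumption cannot be dropped even for one variable, since either $U=X$ or $U=Y$ explains every association.

Strengthening it permits more regular mechanisms. Return to the fixed priors of section 5. Suppose that $a$ and $b$ are bounded under $H_0$, and that $a$ and $b_0$ are bounded under $H_1$. The bounds may be random and need not be known. Under $H_0$, inequality (1) gives $\sup_\delta D_\delta(f)/\delta<\infty$.

Under $H_1$, apply lemma 2 with $N=m+1$, $t=2^{-m/2}$ and $L$ an upper bound for $F+G$. We obtain $\|w-1\|_\square=O_P(2^{-m/2})$, while

$$1-\int fw\ \ge\ \frac{\varepsilon}{6\sqrt{\alpha_{m+1}}}-2^{-m/2}$$

with probability tending to one. If $\alpha_\ell=o(2^\ell)$, it follows that $\sup_\delta D_\delta(f)/\delta=\infty$ almost surely. This Borel property of $f$ separates the two hypotheses, and the martingale argument of section 5 applies again.

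**THEOREM 7.** *If the densities are bounded as just described and $\alpha_\ell=o(2^\ell)$, then $B_n\to\infty$ almost surely under $H_0$ and $B_n\to0$ almost surely under $H_1$.*

This covers $\alpha_\ell=(3/2)^\ell$. For that choice, lemma 1 shows that $q$ is bounded, and is continuous at every point with nondyadic coordinates.

## 9. Implications for Practice and for the Debate

The claim that confounding can explain any association is a substantive claim about the observed law. In models with a joint density it is the claim that $\Delta(f)=0$. It holds for bivariate normal laws. It fails for their simplest continuous time analogue, and it fails with probability one under the Pólya tree priors of theorem 3(i). The number of potential confounders therefore does not by itself prevent causal inference.

There are three limits to this conclusion. First, theorems 1 and 4 rule effects in but never rule them out. The Bayes factor rules an effect out only because $H_1$ asserts that effects have fine structure. An effect that passes entirely through a noisy unmeasured mediator, with all variables having a joint density, leaves $\Delta=0$.

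Second, the exponents in section 6 are small and we have not optimized them. Rounding the data to a fixed grid also makes $\Delta$ zero. In practice, inequality (1) is best used as a sensitivity analysis indexed by $\tau$.

Third, we have assumed random sampling. Selection that depends on both $X$ and $Y$ can create the same fine structure as causation.

## 10. Calculations for the Pólya Tree

**Moments.** If $\eta$ is distributed as $2\,\mathrm{Beta}(\alpha,\alpha)-1$, then $\eta$ is symmetric and

$$E\eta^{2j}=\prod_{i=1}^j\frac{2i-1}{2\alpha+2i-1}.$$

Comparison with normal moments gives $E\exp(t\eta)\le\exp\{t^2/(4\alpha)\}$. For $\alpha\ge1$, Hölder's inequality gives

$$E|\eta|\ge(E\eta^2)^{3/2}(E\eta^4)^{-1/2}\ge1/(3\sqrt\alpha).$$

By Jensen's inequality, the two variables at level $\ell$ therefore satisfy

$$\kappa_\ell:=\tfrac12E|\eta^+-\eta^-|\ \ge\ 1/(6\sqrt{\alpha_\ell}).$$

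**A checkerboard.** On each level $\ell-1$ square, let $\sigma_\ell=\pm1$ be the sign of $\eta^+-\eta^-$. For $m<N$, define

$$g=g_{m,N}=\prod_{m<\ell\le N}\{1-\sigma_\ell\,r_\ell(x)\,r_\ell(y)\}.$$

At each level, this moves all the mass in a square to the diagonal pair of quadrants that the tree favors less.

Averaging over the $N$th digit of either variable replaces the last factor by one and leaves the other factors unchanged. Repeating this shows that $g$ has uniform marginals and averages to one on each level $m$ square. So $g_{m,N(m)}$ is a probe, for every realization of the tree and every choice of $N(m)$.

At a fixed point $(x,y)$, symmetry gives

$$E\sigma_\ell=0,\qquad E(\sigma_\ell\eta_\ell)=\kappa_\ell\,r_\ell(x),\qquad E(\sigma_\ell\eta_\ell^2)=0 .$$

For $m<\ell\le N$, the level $\ell$ factor of $qg$ thus has mean $1-\kappa_\ell$, and that of $q^2g$ has mean $1+E\eta_\ell^2-2\kappa_\ell$. Let $\mathcal T_m$ denote the first $m$ levels of the tree. Independence across levels gives, at each point,

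$$E(g\mid\mathcal T_m)=1,\qquad E(qg\mid\mathcal T_m)\le\pi_{m,N}\,q_m,\qquad E(q^2g)\le K. \tag{6}$$

**Proof of lemma 1(a).** Choose $N(m)$ so that $\pi_{m,N(m)}\le1/m$, and write $g_m=g_{m,N(m)}$. Let $F_m$ be the average of $F$ over level $m$ squares. If $S$ is a dyadic square of level at most $m$, then $\int_SF_mg_m=\int_SF$. By (6),

$$E\Big|\int_S(F+Gq)g_m-\int_SF\Big|\ \le\ \|F-F_m\|_1+\|G\|_1/m .$$

The right side tends to zero, so it is summable along some nonrandom subsequence. Along that subsequence, almost surely,

$$\int_S(F+Gq)g_m\to\int_SF\qquad\text{for all dyadic squares } S .$$

Fix a realization with this property, and let $h$ be any step function with $0\le h\le F+Gq$. By (3),

$$\int_Sh=\lim\int_Shg_m\le\int_SF$$

for every dyadic square $S$. Hence $h\le F$. The same step functions thus lie below $F+Gq$ and below $F$, which proves the claim. ∎

**Proof of lemma 1(b).** Let $W_j(x,y)$ be the sum of $|\eta_\ell(x,y)|$ over $2^j\le\ell<2^{j+1}$, and put $t_j=\sqrt{\alpha_{2^j}}$. At each point,

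$$E\exp(t_jW_j)\le\{2\exp(1/4)\}^{2^j}\le\exp(2^j).$$

The function $W_j$ is constant on each of $16^{2^j}\le\exp(3\cdot2^j)$ squares. Therefore

$$P\{\sup W_j>5\cdot2^j/t_j\}\le\exp(-2^j).$$

Since $\alpha_\ell$ is nondecreasing, Cauchy condensation gives $\sum2^j/t_j<\infty$. By the Borel–Cantelli lemma, $\sum_j\sup W_j<\infty$ almost surely. The product defining $q$ then converges uniformly. ∎

**Proof of lemma 2.** Let $\Omega$ be the union of the level $N$ squares on which $F+G$ has average at most $L$. Its complement has area at most $1/L$, and is empty if $F+G\le L$. Put $w=g_{m,N}1_\Omega$. By (6), $E\|w-g_{m,N}\|_1$ is the area of that complement.

Next we bound $\|g_{m,N}-1\|_\square$ one level at a time, with $g_{m,m}=1$. For $m<\ell\le N$,

$$g_{m,\ell}-g_{m,\ell-1}=-g_{m,\ell-1}\,\sigma_\ell\,r_\ell(x)\,r_\ell(y).$$

The density $g_{m,\ell-1}$ puts equal mass on $2^{\ell-1+m}$ squares of level $\ell-1$. Given $\mathcal T_{\ell-1}$, the integral of the difference over a fixed rectangle is a sum of that many independent signs, with coefficients at most $2^{-(\ell-1+m)}$ in absolute value. It is therefore sub-Gaussian with variance parameter $2^{-(\ell-1+m)}$.

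By bilinearity, the cut norm of a level $\ell$ function is attained on a rectangle whose sides are unions of level $\ell$ intervals. There are at most $2^{2^{\ell+1}}$ of these. The maximal inequality for sub-Gaussian variables gives

$$E\|g_{m,\ell}-g_{m,\ell-1}\|_\square\le\Big\{\frac{2(2^{\ell+1}+1)\log2}{2^{\ell-1+m}}\Big\}^{1/2}\le3\cdot2^{-m/2}.$$

Summing over $\ell$ proves the first assertion.

For the second, write $\int fw=\sum_QV_Q$, where $V_Q=\int_Qfw$ and $Q$ runs over level $m$ squares. Given $\mathcal T_m$, the $V_Q$ are independent. Since $G$ depends only on $x$ and $\int q_m\,dy=1$, (6) gives

$$E\Big(\int fw\;\Big|\;\mathcal T_m\Big)\le\int F+\pi_{m,N}\int Gq_m=1-(1-\pi_{m,N})\varepsilon .$$

By the definition of $\Omega$, $\int_Q(F+G)w\le L\int_Qg_{m,N}=L4^{-m}$. The Cauchy–Schwarz inequality then gives

$$V_Q^2\le L4^{-m}\int_Q(F+Gq^2)\,g_{m,N}.$$

By (6) again, $\sum_QEV_Q^2\le KL4^{-m}$. Applying Chebyshev's inequality given $\mathcal T_m$, and taking expectations, proves the second assertion. ∎

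## References

- Bell, J. S. 1964. On the Einstein Podolsky Rosen Paradox. *Physics* 1(3): 195–200.
- Doob, J. L. 1949. Application of the Theory of Martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. Paris: CNRS.
- Elitzur, A. C.; Popescu, S.; and Rohrlich, D. 1992. Quantum Nonlocality for Each Pair in an Ensemble. *Physics Letters A* 162(1): 25–28.
- Erdos, J. A.; Katavolos, A.; and Shulman, V. S. 1998. Rank One Subspaces of Bimodules over Maximal Abelian Selfadjoint Algebras. *Journal of Functional Analysis* 157(2): 554–587.
- Erdős, P., and Oxtoby, J. C. 1955. Partitions of the Plane into Sets Having Positive Measure in Every Non-null Measurable Product Set. *Transactions of the American Mathematical Society* 79(1): 91–102.
- Ferguson, T. S. 1974. Prior Distributions on Spaces of Probability Measures. *The Annals of Statistics* 2(4): 615–629.
- Frieze, A., and Kannan, R. 1999. Quick Approximation to Matrices and Applications. *Combinatorica* 19(2): 175–220.
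- Glymour, C.; Spirtes, P.; and Richardson, T. 1999. On the Possibility of Inferring Causation from Association without Background Knowledge. In *Computation, Causation, and Discovery*, eds. C. Glymour and G. Cooper. Menlo Park, Calif.: AAAI Press / The MIT Press.
- Hoyer, P. O.; Shimizu, S.; Kerminen, A. J.; and Palviainen, M. 2008. Estimation of Causal Effects Using Linear Non-Gaussian Causal Models with Hidden Variables. *International Journal of Approximate Reasoning* 49(2): 362–378.
- Imbens, G. W., and Angrist, J. D. 1994. Identification and Estimation of Local Average Treatment Effects. *Econometrica* 62(2): 467–475.
- Kocaoglu, M.; Shakkottai, S.; Dimakis, A. G.; Caramanis, C.; and Vishwanath, S. 2020. Applications of Common Entropy for Causal Inference. In *Advances in Neural Information Processing Systems* 33. arXiv:1807.10399.
- Kraft, C. H. 1964. A Class of Distribution Function Processes Which Have Derivatives. *Journal of Applied Probability* 1(2): 385–388.
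- Lavine, M. 1992. Some Aspects of Pólya Tree Distributions for Statistical Modelling. *The Annals of Statistics* 20(3): 1222–1235.
- Lee, D. S. 2008. Randomized Experiments from Non-random Selection in U.S. House Elections. *Journal of Econometrics* 142(2): 675–697.
- Li, C. T., and El Gamal, A. 2017. Distributed Simulation of Continuous Random Variables. *IEEE Transactions on Information Theory* 63(10): 6329–6343.
- Mazaheri, B. H. S.; Gordon, S.; Rabani, Y.; and Schulman, L. 2026. Causal Discovery in Mixtures of Populations. arXiv:2311.07454, revised version.
- Pearl, J., and Verma, T. 1991. A Theory of Inferred Causation. In *Principles of Knowledge Representation and Reasoning: Proceedings of the Second International Conference*, 441–452. San Francisco, Calif.: Morgan Kaufmann.
- Robins, J. M., and Wasserman, L. 1999. On the Impossibility of Inferring Causation from Association without Background Knowledge. In *Computation, Causation, and Discovery*, eds. C. Glymour and G. Cooper, 305–321. Menlo Park, Calif.: AAAI Press / The MIT Press.
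- Robins, J. M.; Scheines, R.; Spirtes, P.; and Wasserman, L. 2003. Uniform Consistency in Causal Inference. *Biometrika* 90(3): 491–515.
- Satpathy, S., and Cuff, P. 2015. Gaussian Secure Source Coding and Wyner's Common Information. In *Proceedings of the IEEE International Symposium on Information Theory*, 116–120.
- Sion, M. 1958. On General Minimax Theorems. *Pacific Journal of Mathematics* 8(1): 171–176.
- Spirtes, P.; Glymour, C.; and Scheines, R. 1993. *Causation, Prediction, and Search*. New York: Springer-Verlag.
- Suppes, P., and Zanotti, M. 1981. When Are Probabilistic Explanations Possible? *Synthese* 48(2): 191–199.
- Vershik, A. M.; Zatitskiy, P. B.; and Petrov, F. V. 2014. Virtual Continuity of Measurable Functions and Its Applications. *Russian Mathematical Surveys* 69(6): 1031–1063. arXiv:1410.0898.
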